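# THE COMPUTATIONAL PRICE OF PROPER EXPLORATION UNDER ENDOGENOUS SELECTION BIAS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An institution that sees outcomes only for the cases it accepts, and must apply one permissible classifier to each batch, can explore only through its choice of classifier. For $T$ i.i.d. batches of size $n$ and a class of VC dimension $d$, a recent algorithm attains realizable regret $O(n)+\widetilde O(\sqrt{dnT})$. We prove three lower bounds on attaining this efficiently. Unless $\mathrm{NP}=\mathrm{RP}$, polynomial-time learners that fix their classifier before seeing the batch suffer regret $\Omega(nT)$ on a family of classes for which fitting noiseless data is easy. Learners that inspect the batch, but access the class through polynomially many consistency queries, suffer worst-case regret $\Omega(n\min\{T,\log d\})$. If 3SAT has no subexponential-size circuits, all polynomial-time proper learners suffer $\Omega(n\min\{T,\log\log d\})$ when $n\ge d$. The first and third bounds take $n$ and $T$ polynomial in $d$. We then show that, for learners that inspect the batch, the price is only polylogarithmic. An algorithm that trades known positive examples for new ones attains realizable regret $\widetilde O(n+\sqrt{dnT})$. It needs a consistency oracle if the class is closed under intersections, and a one-sided ERM oracle in general.

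## 1 INTRODUCTION

Consider a lender that screens applicants with a checklist of red flags, subject to regulations on which checklists are allowed. Fitting a checklist to noiseless repayment records is easy. Collecting the records is a different task: the lender must find an allowed checklist that approves many applicants about whom it knows nothing.

Anonymous (2027), cited below as [ESB], introduced a batch model of this situation and gave two kinds of realizable guarantee. Random exploration has regret $\widetilde O(\sqrt{dnT})$. It only needs to find classifiers consistent with labeled data, but it accepts some applicants outside of any permissible rule. Positively biased ERM (PBERM) uses only permissible rules and has regret $O(n)+\widetilde O(\sqrt{dnT})$, and a term linear in $n$ is unavoidable. However, PBERM must find the consistent classifier that accepts the *most* past applicants.

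The linear term dominates when batches are large and rounds are few, which is the regime that motivates the model. It says that properness costs a constant number of batches, regardless of dimension. This leads to our question:

*If fitting the data is computationally easy, can proper exploration be carried out efficiently at the cost of a constant number of batches?*

**Main contributions.** All results concern the realizable setting. In the informal statements below, costs are fixed and $n,T$ are polynomial in $d$.

1. **Rules fixed in advance.** The model lets the learner see a batch's features before choosing a rule, but neither proper algorithm of [ESB] uses this freedom. Unless $\mathrm{NP}=\mathrm{RP}$, a polynomial-time learner that forgoes it has regret $\Omega(nT)$ on regulated checklists. It has regret $\Omega(nT/d^{\eta})$, for every $\eta>0$, on halfspaces with bounded weights (Theorem 1).

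2. **Rules that depend on the batch.** Inspecting the batch does not restore the constant. A learner making polynomially many oracle calls can be forced to lose $\Omega(\min\{T,\log d\})$ batches (Theorem 2). Under a circuit lower bound for 3SAT, every polynomial-time proper learner for checklists can be forced to lose $\Omega(\min\{T,\log\log d\})$ batches of size $n\ge d$ (Theorem 3).

3. **Learning by exchange.** With a one-sided ERM oracle, which is efficient for checklists, the cost is $O(\log^2 d\,\log^2T)$ batches plus $\widetilde O(\sqrt{dnT})$. Thus Theorems 2 and 3 can be improved by at most polylogarithmic factors for large batches. With only a consistency oracle, $O(\sqrt T\log d)$ batches plus $\widetilde O(\sqrt{dnT})$ suffice for every class (Theorem 4).

**Related work.** Feedback on accepted instances only was formalized as apple tasting by Helmbold et al. (2000). The closest work to ours is [ESB], whose lower bounds are information-theoretic. We know of no earlier computational lower bound for its proper model. Pacchiano et al. (2021) tentatively label the current batch as positive, as our algorithm does for part of the batch. As [ESB] points out, their guarantee needs a class that can accept everyone.

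Classical hardness of proper learning comes from the hardness of fitting the data (Pitt and Valiant, 1988), which is easy in our examples. Our reductions are closer to the hardness of finding dense regions (Ben-David et al., 2002). Learning through consistency or ERM oracles under full feedback is studied by Assos et al. (2023), Kozachinskiy and Steifer (2023), Daskalakis and Golowich (2024), Attias et al. (2025), and Wu (2026).

Two of our techniques have precedents. Hidden random layers are a standard source of lower bounds on adaptive rounds (Karp et al., 1988; Balkanski and Singer, 2018). In our setting, oracle calls are fully adaptive and only labels arrive in rounds. The summation over short transcripts in Lemma 1 follows the principle behind sample compression (Littlestone and Warmuth, 1986) and graph containers (Kleitman and Winston, 1982).

## 2 MODEL

We identify a classifier with the set of instances it accepts, and make the usual measurability assumptions. The class $\mathcal H$ has VC dimension at most $d\ge1$. Instances are drawn independently from an unknown distribution $\mu$ and labeled by an unknown $h^*\in\mathcal H$.

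In each of $T\ge2$ rounds, a *proper* learner sees $n$ fresh instances, deploys some $h_t\in\mathcal H$, and receives the labels of the instances in $h_t$. It is *batch-blind* if it chooses $h_t$ before seeing batch $t$. Learners may be randomized, and they know $d,n,T$.

Round 1 uses a prescribed $h_0\in\mathcal H$. False positives and false negatives cost $c_{\rm fp},c_{\rm fn}\in(0,1]$, with minimum $c_{\min}$ and maximum $c_{\max}$. Since $h^*$ has no loss, the initialization-adjusted regret $\mathcal R_T$ of [ESB] is the total cost in rounds $2,\dots,T$. Put
$$N=nT,\qquad \bar d=\min\{d,N\},\qquad Q=\lceil 1+\bar d\ln(eN/\bar d)\rceil .$$
PBERM is batch-blind, and Theorem 2 of [ESB] implies that it satisfies
$$\mathbb E[\mathcal R_T]=O\big(c_{\max}(n+\sqrt{NQ})\big).\tag{1}$$

We consider two oracles. Each takes a finite set $S$ and a finite list $U$ of instances.

- A *consistency oracle* returns some $h\in\mathcal H$ that accepts all of $S$ and none of $U$, or reports that there is none.
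- A *cautious oracle* returns some $h\in\mathcal H$ that accepts all of $S$ and as few entries of $U$ as possible, or reports that no $h\in\mathcal H$ contains $S$. This is the one-sided ERM problem of reliable learning (Kalai et al., 2012).

One cautious call answers a consistency query. If $\mathcal H$ is closed under intersections, $|U|+1$ consistency calls answer a cautious query: test which entries of $U$ can be rejected individually, then request a rule rejecting all of those. An *oracle learner* accesses $\mathcal H$ only through an oracle, and deploys only $h_0$ or rules that the oracle has returned.

## 3 LIMITS OF EFFICIENT PROPER LEARNERS

We use two explicit families, both of VC dimension at most $d$.

**Checklists.** An instance is a set $x\subseteq[d]$ of raised flags. A checklist $W\subseteq[d]$ defines the rule $h_W=\{x:x\cap W=\emptyset\}$. The learner is given a monotone AND/OR formula $\Phi$ with at most $d$ leaves, and
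$$\mathcal H_\Phi=\{h_W:\Phi(W)=1\},\qquad h_0=h_{[d]}.$$
The cautious oracle takes linear time. It sets $W=[d]\setminus\bigcup_{x\in S}x$ and returns $h_W$ if $\Phi(W)=1$.

**Scorecards.** The rules are $h_w=\{x\in\mathbb Q^d:\langle w,x\rangle\ge1\}$ for rational $w\in[0,1]^d$, and the initial rule has $w=0$. The consistency oracle is a linear program.

A *polynomial-time* learner runs in time $\mathrm{poly}(d,n,T)$ and outputs each rule as its parameter $W$ or $w$.

### 3.1 Rules fixed in advance

**Theorem 1 (Batch-blind learners).** *Assume $\mathrm{NP}\ne\mathrm{RP}$. Let $\eta\in(0,1)$, and let $n,T$ be polynomially bounded functions of $d$, computable in time $\mathrm{poly}(d)$. For every polynomial-time batch-blind proper learner for the family in question, the following holds for infinitely many $d$.*

*(i) For checklists, there are a formula $\Phi$ and a realizable distribution with $\mathbb E[\mathcal R_T]\ge(1-\eta)\,c_{\rm fn}\,n(T-1)$.*

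*(ii) For scorecards, there is a realizable distribution with $\mathbb E[\mathcal R_T]\ge d^{-\eta}\,c_{\rm fn}\,n(T-1)$.*

In part (i), almost every applicant is qualified and the learner rejects almost all of them. On the same inputs, random exploration runs in polynomial time with regret $\widetilde O(\sqrt{dN})$, and PBERM satisfies (1).

### 3.2 Rules that depend on the batch

A learner that sees the batch can tailor its rule to a few instances, and their labels may reveal the solution of a hard problem. To obtain a lower bound, we therefore stack problems of increasing size. The labels obtainable before one problem is solved are too few to solve the next.

**Theorem 2 (Oracle learners).** *Let $q,L\ge1$ be integers with $d\ge2^{L+1}L\lceil\log_2(16q)\rceil$. For all $n,T$ and every oracle learner making at most $q$ calls to either oracle, there are a class $\mathcal H\subseteq2^{[d]}$ closed under subsets, an oracle for it, and a target such that, with $h_0=\emptyset$ and $\mu$ uniform,*
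$$\mathbb E[\mathcal R_T]\ge\frac{c_{\min}}{16}\,n\min\{T-1,L\}.$$

For $q=\mathrm{poly}(d)$ one can take $L=\log_2d-O(\log\log d)$. Even $q=2^{\sqrt d}$ allows $L=\Omega(\log d)$. For example, when $n=d^2$ and $T=\lceil\log_2d\rceil$, bound (1) is $O(n)$, whereas these oracle learners have regret $\Omega(nT)$.

A separation remains when the learner has a full description of the class.

**Theorem 3 (Polynomial-time learners).** *Assume that for some $c>0$ and all sufficiently large $\ell$, no circuit of size $2^{\ell^c}$ decides 3SAT on inputs of length $\ell$. Let $n\ge d$ and $T$ be polynomially bounded in $d$. For every polynomial-time proper learner for checklists and all sufficiently large $d$, there are a formula $\Phi$ and a realizable distribution with*
$$\mathbb E[\mathcal R_T]=\Omega\big(c_{\rm fn}\,n\min\{T-1,\log\log d\}\big).$$
*The implied constant depends only on $c$.*

## 4 ALGORITHMS

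Tailoring the rule to one random instance per batch yields one unbiased label per round. Standard sample bounds then become useful only after about $d$ rounds. We show how to use known positives to obtain many labels in a single round.

### 4.1 Exchanging old positives for new ones

A *menu* is a family $\mathcal F$ of finite sets of instances that contains $\emptyset$ and is closed under subsets, together with a rule $h_S\in\mathcal H$ containing $S$ for each $S\in\mathcal F$. It is *valid* if it contains every finite subset of $h^*$. The *full menu* consists of all finite sets contained in some rule. It is valid, and one consistency call tests membership and finds $h_S$.

Let $x=(x_1,\dots,x_k)$ be a list of known positives, with $k=bm$ for integers $b\ge1$ and $1\le m\le n$. Write $x_{<i}=\{x_1,\dots,x_{i-1}\}$, and define $x_{\le i}$ similarly. Divide $[k]$ into blocks, starting from the end:
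$$B_j=\{(m-j)b+1,\dots,(m-j+1)b\},\qquad j\in[m].$$

**Algorithm 1: Exchange$(x,m)$, one round.**

1. Call the first $m$ instances $z_1,\dots,z_m$ of the batch *candidates*. Set $Y_0=\emptyset$.
2. For $j=1,\dots,m$, draw $i_j$ uniformly from $B_j$. If $Y_{j-1}\cup\{z_j\}\cup x_{<i_j}\in\mathcal F$, *keep* $z_j$ and set $Y_j=Y_{j-1}\cup\{z_j\}$. Otherwise set $Y_j=Y_{j-1}$.
3. Deploy $h_{Y_m}$, which reveals the labels of all kept candidates.

Keeping a negative candidate might block later positive candidates. The old positives guard against this, and they are released gradually to make room for new ones.

Suppose $\pi=\mu(h^*)>0$, and let $p=\mu(\cdot\mid h^*)$. Define the *recall* $\alpha_m(x)$ as the expected number of kept positive candidates divided by $m\pi$. The following bound does not depend on the class or its dimension.

**Lemma 1 (Exchange inequality).** *For every valid menu,*
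$$\int\alpha_m(x)^{-k}\,dp^k(x)\le2^m .$$

Thus i.i.d. positives typically give recall $1-O(1/b)$. The new positives are subject to selection bias, so they are not i.i.d. The exponential form of Lemma 1 lets us show that this bias grows only additively when the exchange is iterated.

### 4.2 Proper learning by repeated doubling

Write $\mathrm{FP}(h)=\mu(h\setminus h^*)$ and $\mathrm{FN}(h)=\mu(h^*\setminus h)$. A set $P\subseteq h^*$ is an *$\varepsilon$-core* if every $h\in\mathcal H$ containing $P$ has $\mathrm{FN}(h)\le\varepsilon$. For a large universal constant $C_0$, put
$$\Lambda=\lceil\log_2Q\rceil,\quad L=\lfloor\log_2\min\{n,Q/\Lambda\}\rfloor,\quad \tau=\lceil C_0\Lambda/\varepsilon\rceil,\quad M=\lceil C_0Q/\varepsilon\rceil .$$

**Algorithm 2: Doubling$(\mathcal F,\varepsilon)$.**

1. For $\tau$ rounds, take the first instance $z$ as the only candidate. If $\{z\}\in\mathcal F$, keep it and deploy $h_{\{z\}}$. Otherwise deploy $h_\emptyset$. Let $x^0$ list the kept positives, and let $b$ be its length.
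2. For $g=0,\dots,L-1$, run Exchange$(x^g,2^g)$ for $16\tau$ rounds. Let $x^{g+1}$ list the first $2^{g+1}b$ kept positives of this stage.
3. Run Exchange$(x^L,2^L)$ for $\lceil M/2^L\rceil$ rounds and return the kept positives.

If $b=0$ or a stage finds too few positives, the algorithm deploys $h_\emptyset$ for the rest of its schedule and returns $\emptyset$.

The learner runs epochs $j=1,\dots,J$, starting in round 2, with accuracies $\varepsilon_j=2^{-j}$. Set $P_0=\emptyset$. In epoch $j$ it runs Doubling$(\mathcal F_j,\varepsilon_j)$ a total of $J-j+1$ times and adds all outputs to $P_{j-1}$, obtaining $P_j$. The menus depend on the available oracle.

*Cautious oracle.* Let $\mathcal F_1$ be the full menu. For $2\le j\le J+1$, let $\hat\mu_j$ be the empirical distribution of the first $\lceil C_0Q/\varepsilon_{j-1}\rceil$ instances, all of which arrive by the end of epoch $j-1$. Let $v_j$ be the minimum of $\hat\mu_j(h)$ over $h\in\mathcal H$ containing $P_{j-1}$, and set
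$$\mathcal F_j=\{S:\text{ some }h\in\mathcal H\text{ contains }P_{j-1}\cup S\text{ and has }\hat\mu_j(h)\le v_j+3\varepsilon_{j-1}\}.$$
One cautious call tests membership and supplies such a rule as $h_S$. After epoch $J$, the learner always deploys the rule $h_\emptyset$ of $\mathcal F_{J+1}$.

*Consistency oracle.* Every $\mathcal F_j$ is the full menu. After epoch $J$, the learner works in periods of $\lceil4C_0Q/(n\varepsilon_J)\rceil$ rounds. Throughout each period it deploys one rule consistent with all labels revealed before that period.

**Theorem 4 (Oracle-efficient proper learning).** *For a suitable $J$ depending only on $d,n,T$, these learners make $O(N)$ oracle calls and satisfy the following bounds for every class of VC dimension at most $d$ and every realizable distribution.*

*(i) With a cautious oracle,*
$$\mathbb E[\mathcal R_T]=O\big(c_{\max}(n\log^2Q\,\log^2T+\sqrt{NQ})\big).$$

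*(ii) With a consistency oracle,*
$$\mathbb E[\mathcal R_T]=O\big(c_{\max}(n\sqrt T\log Q+\sqrt{NQ})\big).$$

For intersection-closed classes, part (i) needs only polynomially many consistency calls. It runs in polynomial time for checklists, and part (ii) runs in polynomial time for scorecards.

## 5 CONCLUSION

Statistically, proper exploration costs a constant number of batches and does not require looking at the current batch. Both conclusions fail for efficient learners, under the assumptions of Section 3. Given a cautious oracle, looking at the batch brings the cost down to polylogarithmically many batches.

Our bounds do not match exactly. For cautious oracles, the coefficient of $n$ lies between $\min\{T,\log d\}$ and $\log^2Q\log^2T$. We also do not know whether the factor $\sqrt T$ in Theorem 4(ii) is necessary. Finally, our upper bounds do not retain the factor by which [ESB] reduces the linear term when the disagreement region is small.

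## A PROOFS

The cited results that we use are stated in Appendix B as Lemmas 4–6.

### A.1 Proofs for Section 3

**Proof of Theorem 1.** We map each input of an NP-hard gap problem to a class and an efficiently samplable $\mu$, and designate some rules as *witnesses*. Two properties will hold.

- (a) Witnesses can be recognized in polynomial time and exist only for yes-inputs.
- (b) For a yes-input there is a target of mass at least $\pi_0$, and every non-witness has mass $o(\pi_0/N)$.

*Checklists.* Given a 3CNF formula of length $\ell$, take $(\Phi,k)$ from Lemma 4 and put $d=\ell^\nu$. Raise each flag independently with probability $\rho$, the power of two satisfying $1/2<\rho k\ln\ell\le1$. A witness is a checklist $W$ with $\Phi(W)=1$ and $|W|\le k\ln^3\ell$.

A satisfying set of size at most $k$ gives a target of mass at least $\pi_0=1-1/\ln\ell$. A non-witness has mass $(1-\rho)^{|W|}\le\exp(-\frac12\ln^2\ell)$, which is $o(1/N)$.

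*Scorecards.* Fix an integer $r$ with $N\le d^{r-2}$ for large $d$, and apply Lemma 5 with $\zeta=\eta/(2r)$. For each vertex $v$ of the input graph on $[d]$, let $\xi_v=e_v-\sum_{u\sim v}e_u$. For $w\in[0,1]^d$ we have $\langle w,\xi_v\rangle\le1$, with equality exactly when $w_v=1$ and $w$ vanishes on the neighbors of $v$. The vertices attaining equality form an independent set $V(w)$. If $w$ is the indicator of an independent set $I$, then $V(w)=I$.

An instance is $\frac1r\sum_{i=1}^r\xi_{v_i}$ for independent uniform vertices $v_i$. Hence $\mu(h_w)=(|V(w)|/d)^r$. A witness is a vector with $|V(w)|>d^\zeta$. Non-witnesses have mass at most $d^{-r+\eta/2}$, so (b) holds with $\pi_0=d^{-\eta/2}$.

*The reduction.* Simulate the learner, within its time bound, on batches from $\mu$. Answer yes as soon as it chooses a witness. Answer no if it first accepts an instance or finishes. This simulation never needs a label, and by (a) it never errs on a no-input.

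Let $y$ be its probability of answering yes on a yes-input. Because the learner is batch-blind, the probability that a non-witness accepts any instance in the true run is $o(1)$. Thus the true run deploys a witness with probability at most $y+o(1)$. Every non-witness has $\mathrm{FN}\ge(1-o(1))\pi_0$. Using batch-blindness again,
$$\mathbb E[\mathcal R_T]\ge(1-y-o(1))\,\pi_0\,c_{\rm fn}\,n(T-1).$$
If the claimed bound failed for all large $d$, then $y\ge\eta/2$ on all large yes-inputs. This would give $\mathrm{NP}=\mathrm{RP}$. ∎

**Proof of Theorem 2.** Put $s=L\lceil\log_2(16q)\rceil$. Draw a chain $[d]=A_0\supseteq A_1\supseteq\dots\supseteq A_L$, retaining each point at each step independently with probability $2^{-1/L}$. Let $h^*$ be a uniformly random subset of $A_L$. Define
$$\mathcal H_j=\bigcup_{i=0}^{j}\{S\subseteq A_i:|S|\le2^is\},\qquad \mathcal H=\mathcal H_{L-1}\cup2^{A_L}.$$
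The class is closed under subsets. Either oracle can therefore return $S$ itself whenever the query $(S,U)$ has a solution. A call then reveals only whether $S\in\mathcal H$.

For $0\le j<\min\{L,T-1\}$, let *stage $j$* consist of the calls between the deployments in rounds $j+1$ and $j+2$. Include any earlier calls in stage 0. Define an *ideal run*, with the same instances and coins, in which stage $j$ is answered using $\mathcal H_j$ in place of $\mathcal H$.

In the ideal run, the rule of round $j+2$ has at most $2^js$ points. So the set $E_j$ of points labeled before that round satisfies
$$|E_j|\le(2^j-1)s\le d/4 .$$

Condition on the learner's coins, all instances, the sets $A_0,\dots,A_j$, and the labels revealed before round $j+2$ of the ideal run. These determine $E_j$ and all queries of stage $j$. The revealed labels concern only points of $E_j$. Hence the points of $A_j\setminus E_j$ still belong to $A_{j+1}$ independently with probability $2^{-1/L}$.

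Any $S\in\mathcal H\setminus\mathcal H_j$ is contained in $A_{j+1}$ and has more than $2^js$ points, of which at least $s$ lie outside $E_j$. So each query lies in $\mathcal H\setminus\mathcal H_j$ with conditional probability at most $2^{-s/L}\le1/(16q)$. By a union bound, the true and ideal runs agree through round $\min\{L+1,T\}$ with probability at least $15/16$.

Now consider an instance $z$ of batch $j+2$. It is independent of $(A_L,E_j)$, so it lies in $A_L\setminus E_j$ with probability at least $1/2-1/4$. Condition on the coins, all instances, the whole chain, and the labels revealed before that round. This fixes the ideal rule, while the label of any point of $A_L\setminus E_j$ remains a fair coin.

The ideal run therefore errs on $z$ with probability at least $1/8$, and the true run errs with probability at least $1/16$. Summing over instances and averaging over $(\mathcal H,h^*)$ proves the theorem. ∎

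**Proof of Theorem 3.** We may assume $c\le1$.

*Hard formulas.* Let $\varphi$ be a 3CNF formula of length $\ell$, with image $(\Phi,k)$ under Lemma 4. Say that a circuit *solves* $\varphi$ if, on input $\varphi$, it outputs a set of size at most $k\ln^3\ell$ satisfying $\Phi$. Put $\sigma_\ell=2^{\ell^c/3}$.

For large $\ell$, there is a nonempty set $\Sigma_\ell$ of satisfiable formulas of length $\ell$ such that every circuit of size at most $\sigma_\ell$ solves less than a $1/\sigma_\ell$ fraction of $\Sigma_\ell$. Otherwise, the standard greedy covering argument gives $\lceil\sigma_\ell\ell\rceil$ circuits that together solve all of the at most $2^\ell$ satisfiable formulas. Checking their outputs would decide 3SAT in size $\sigma_\ell^2\ell^{O(1)}<2^{\ell^c}$.

*The construction.* Fix an integer $r>\nu/c$, and set
$$\ell_1=\lceil e^{\sqrt{\ln d}}\rceil,\qquad \ell_{j+1}=\ell_j^{\,r},\qquad d_j=\ell_j^\nu,\qquad d_0=0 .$$
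Let $L$ be the largest index with $d_L\le d/4$. Then $L=\Theta(\log\log d)$ and $\sum_{i\le j}d_i\le2d_j$.

Draw $\varphi_j\in\Sigma_{\ell_j}$ uniformly and independently for $j\in[L]$. Place their images $(\Phi_j,k_j)$ on disjoint sets $V_j\subseteq[d]$ of size $d_j$, and let $\Phi=\bigwedge_j\Phi_j$. Raise each flag of $V_j$ independently with probability $\rho_j$, the power of two satisfying $1/2<4L\rho_jk_j\le1$. Other flags are never raised. The target checklist is a union of satisfying sets of sizes at most $k_j$, so $\mu(h^*)\ge3/4$.

*Long checklists accept few instances.* Call $W$ *$j$-short* if $|W\cap V_j|\le k_j\ln^3\ell_j$. An instance avoids a fixed subset of $V_j$ of larger size with probability at most
$$\exp\big(-(\ln d)^{3/2}/(8L)\big)\le e^{-2}/n .$$
The probability that at least $d_j$ instances of batch $j$ avoid it is then at most $e^{-2d_j}$. Take a union bound over the $2^{d_j}$ subsets and over $j$. With probability $1-o(1)$, for every $j\le\min\{L,T\}$, every checklist that is not $j$-short accepts fewer than $d_j$ instances of batch $j$. Call this event $\mathcal G$.

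*Short checklists are not found in time.* Let $\mathcal B_j$ be the event that each round $i<j$ accepts fewer than $d_i$ instances and the checklist of round $j$ is $j$-short.

Fix the formulas $\varphi_i$ for $i\ne j$, the learner's coins, and the random bits from which the batches are generated. Consider the following circuit with input $\varphi_j$. It computes $\Phi$ and the batches. For every string of $2d_{j-1}$ bits, it simulates the learner within its time bound until the choice in round $j$, supplying those bits as the revealed labels. If some simulation chooses a $j$-short $W$ with $\Phi(W)=1$, the circuit outputs $W\cap V_j$.

This circuit solves $\varphi_j$ whenever $\mathcal B_j$ occurs, since one of the strings begins with the true labels. Its size is $2^{2d_{j-1}}d^{O(1)}$. This is at most $\sigma_{\ell_j}$ for large $d$, because $rc>\nu$ and $\ell_1^c/\ln d\to\infty$. Hence $\Pr(\mathcal B_j)\le1/\sigma_{\ell_j}$.

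With probability $1-o(1)$, the event $\mathcal G$ holds and no $\mathcal B_j$ does. By induction, each round $j\le\min\{L,T\}$ then accepts fewer than $d_j\le n/4$ instances. Each such round therefore has at least $3n/4-n/4-o(n)$ false negatives in expectation. Summing over rounds $j\ge2$ and averaging over the formulas completes the proof. ∎

### A.2 Proofs for Section 4

Fix a valid menu and a list $x$ of positives. For $i\in B_j$, define
$$C_i=\{z:Y_{j-1}\cup\{z\}\cup x_{<i}\in\mathcal F\},\qquad a_j=p(C_{i_j}).$$
Given $i_j$ and everything before step $j$, the candidate $z_j$ is kept and positive with probability $\pi a_j$. Conditional on that event, its law is $p(\cdot\mid C_{i_j})$. In particular,
$$\alpha_m(x)=\frac1m\sum_{j=1}^m\mathbb E[a_j].$$
Validity gives $a_1=1$, so $\alpha_m(x)\ge1/m$.

**Proof of Lemma 1.** We first claim that $Y_j\cup x_{\le(m-j)b}\in\mathcal F$ for $0\le j\le m$. For $j=0$ this is validity. If $z_j$ is kept, the set is contained in the one tested at step $j$. Otherwise it is contained in the corresponding set for $j-1$. This proves the claim. Applying it to $j-1$ gives $x_i\in C_i$ for every $i\in B_j$.

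The index $i_j$ is independent of $Y_{j-1}$, so $\alpha_m(x)=\mathbb E[\frac1k\sum_{i=1}^kp(C_i)]$. Convexity of $t\mapsto t^{-k}$ and the AM–GM inequality give
$$\alpha_m(x)^{-k}\le\mathbb E\prod_{i=1}^k\frac1{p(C_i)},\tag{2}$$
where the expectation is over the candidates and indices.

Fix the candidates and indices. For $R\subseteq[m]$ and $i\in B_j$, define $C_i^R$ like $C_i$, with $Y_{j-1}$ replaced by $\{z_l:l\in R,\ l<j\}$. When $R$ is the actual set of kept indices, $C_i^R=C_i\ni x_i$ for all $i$. Thus, for almost every $x$, with $0/0=0$,
$$\prod_{i=1}^k\frac1{p(C_i)}\le\sum_{R\subseteq[m]}\ \prod_{i=1}^k\frac{\mathbb 1\{x_i\in C_i^R\}}{p(C_i^R)} .$$
For fixed $R$, the set $C_i^R$ depends on $x$ only through $x_1,\dots,x_{i-1}$. Integrating over $x_k,x_{k-1},\dots,x_1$ in turn shows that each product on the right has $p^k$-integral at most one. There are $2^m$ products, so (2) proves the lemma. ∎

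The next lemma controls the selection bias added by one doubling.

**Lemma 2 (One generation).** *Fix a valid menu and any list $x$ of $k=bm$ positives, with $2m\le n$. Repeat Exchange$(x,m)$ on fresh batches, and let $x'$ list the first $2k$ kept positives. Put $\lambda=-\ln\alpha_m(x)$ and $\lambda'=-\ln\alpha_{2m}(x')$. Then*
$$\mathbb E[\lambda']\le\Big(1+\frac1{2b}\Big)\lambda+\frac{\ln2}{b}.$$

*Proof.* Let $a'_r$ be the value of $a_j$ at the step that produces $x'_r$. Condition on which step this is, on its index $i_j$, and on everything before it. Then $x'_r$ has law $p(\cdot\mid C)$ for a set $C$ with $p(C)=a'_r$. So for every $f\ge0$, the conditional expectation of $a'_rf(x'_r)$ is at most $\int f\,dp$.

Applying this for $r=2k,\dots,1$, and then Lemma 1, gives
$$\mathbb E\Big[\alpha_{2m}(x')^{-2k}\prod_{r=1}^{2k}a'_r\Big]\le\int\alpha_{2m}^{-2k}\,dp^{2k}\le2^{2m}.$$
By Jensen's inequality,
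$$2k\,\mathbb E[\lambda']\le2m\ln2+\mathbb E\sum_{r=1}^{2k}\ln(1/a'_r).\tag{3}$$

Write $\alpha=\alpha_m(x)$. The rounds are i.i.d., and each yields $m\pi\alpha$ kept positives on average. The sum of $\ln(1/a_j)$ over the kept positives of one round has mean
$$\pi\sum_{j=1}^m\mathbb E[a_j\ln(1/a_j)]\le m\pi\alpha\lambda,$$
by concavity of $t\ln(1/t)$.

Let $\sigma$ be the number of rounds needed to collect $x'$. It has finite mean, and these rounds yield at most $2k+m$ kept positives. Wald's identity gives $\mathbb E[\sigma]\,m\pi\alpha\le2k+m$. A second application bounds the last term of (3) by $\mathbb E[\sigma]\,m\pi\alpha\lambda\le(2k+m)\lambda$. Dividing by $2k$ finishes the proof. ∎

From now on, assume
$$Q\le N,\qquad \tfrac12\sqrt{Q/N}\le\varepsilon\le1 .\tag{4}$$
Then $\bar d=d$, $\ln N\le Q$, and $d\ln(e/\varepsilon)\le2Q$. By Lemma 6, the empirical distribution $\hat\mu$ of at least $C_0Q/\varepsilon$ i.i.d. instances satisfies the following with probability at least $1-N^{-5}$. For all $h\in\mathcal H$ and $D\in\{h\setminus h^*,\,h^*\setminus h\}$,
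$$\mu(D)\le2\hat\mu(D)+\varepsilon/2,\qquad \hat\mu(D)\le2\mu(D)+\varepsilon/2 .\tag{5}$$

**Lemma 3 (Finding a core).** *Under (4), Doubling$(\mathcal F,\varepsilon)$ takes $O((\Lambda^2+Q/n)/\varepsilon)$ rounds and uses $O(Q/\varepsilon)$ candidates. If $\mathcal F$ is valid, it returns an $\varepsilon$-core with probability at least $3/4$.*

*Proof.* The number of rounds is $\tau+16\tau L+\lceil M/2^L\rceil$, and the number of candidates is $O(\tau2^L+M)$. Both estimates follow from $L\le\Lambda$ and $\frac12\min\{n,Q/\Lambda\}<2^L\le Q/\Lambda$.

If $\mu(h^*)\le\varepsilon$, every output is an $\varepsilon$-core. So suppose $\pi>\varepsilon$, which gives $\tau\pi\ge C_0\Lambda$. By validity, $b\sim\mathrm{Bin}(\tau,\pi)$. Except with probability $2e^{-C_0/8}$, we have $\tau\pi/2\le b\le2\tau\pi$. Condition on such a list $x^0$.

For the analysis, extend any stage that finds too few positives until it has enough. Put $\lambda_g=-\ln\alpha_{2^g}(x^g)$ and $\gamma=1+1/(2b)$. Then $\lambda_0=0$, and Lemma 2 shows that
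$$Z_g=\gamma^{-g}\lambda_g+\frac{L-g}{b},\qquad 0\le g\le L,$$
is a nonnegative supermartingale. By Ville's maximal inequality, $\max_gZ_g\le100\Lambda/b$ except with probability $1/100$. Since $b\ge L$, we have $\gamma^L\le2$. On this event, for all $g\le L$,
$$\lambda_g\le\frac{200\Lambda}{b}\le\frac{400\,\varepsilon}{C_0\pi}\le\ln2 .\tag{6}$$

Condition on a list $x^g$ satisfying (6), with $g<L$. The numbers of kept positives in the $16\tau$ rounds of stage $g$, divided by $2^g$, are independent variables in $[0,1]$. Their sum has mean at least $8\tau\pi$, and the stage needs a sum of only $2b\le4\tau\pi$. By a Chernoff bound, it needs an extension with probability at most $e^{-\tau\pi}\le e^{-C_0\Lambda}$.

Finally, condition on a list $x^L$ satisfying (6). In step 3, the fraction of candidates that are positive but not kept has mean
$$\pi(1-e^{-\lambda_L})\le400\,\varepsilon/C_0 .$$
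By Markov's inequality, this fraction is at most $\varepsilon/4$ except with probability $1600/C_0$. The candidates of step 3 form an i.i.d. sample of size at least $M$. If they also satisfy (5), every rule containing the kept positives has $\mathrm{FN}\le2(\varepsilon/4)+\varepsilon/2=\varepsilon$.

The total failure probability is at most
$$2e^{-C_0/8}+\tfrac1{100}+\Lambda e^{-C_0\Lambda}+\tfrac{1600}{C_0}+N^{-5},$$
which is below $1/4$ for large $C_0$. ∎

**Proof of Theorem 4, part (i).** We may assume $Q\le N$, since otherwise the trivial bound $c_{\max}N$ suffices. Let $J\ge1$ be the least integer with $\varepsilon_J\le\max\{1/T,\sqrt{Q/N}\}$. Then $J=O(\log T)$, and (4) holds for $\varepsilon_1,\dots,\varepsilon_J$. If the schedule exceeds $T$ rounds, continue it virtually to define all variables, and charge only the first $T$ rounds. Call the final phase epoch $J+1$.

Let $\mathcal E_j$ be the event that $\hat\mu_j$ satisfies (5) with $\varepsilon=\varepsilon_{j-1}$, and let $\mathcal E=\bigcap_{j=2}^{J+1}\mathcal E_j$. The complement of $\mathcal E$ contributes at most $N\cdot JN^{-5}=O(1)$ expected mistakes.

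*The menus are valid.* Suppose $\mathcal E_j$ holds and $P_{j-1}$ is an $\varepsilon_{j-1}$-core. If $g$ attains $v_j$, then (5) gives
$$\hat\mu_j(h^*)\le v_j+\hat\mu_j(h^*\setminus g)\le v_j+3\varepsilon_{j-1}.$$
So $\mathcal F_j$ is valid. Both conditions are determined before epoch $j$, and $\mathcal F_1$ is always valid.

Let $j^*$ be the first $j\le J$ for which $P_j$ is not an $\varepsilon_j$-core, with $j^*=J+1$ if there is none. Lemma 3 gives $\Pr(j^*=j,\ \mathcal E)\le4^{-(J-j+1)}$. Therefore
$$\mathbb E[\varepsilon_{j^*-1}\mathbb 1_{\mathcal E}]\le\sum_{i=0}^J4^{-i}2^i\varepsilon_J\le2\varepsilon_J .\tag{7}$$

*The deployed rules are accurate.* Let $h$ be deployed in epoch $j\ge2$. It contains $P_{j-1}$, so $\mathrm{FN}(h)\le\varepsilon_{j-1}+\varepsilon_{j^*-1}$. Since $v_j\le\hat\mu_j(h^*)$, the definition of $\mathcal F_j$ gives
$$\hat\mu_j(h\setminus h^*)\le\hat\mu_j(h^*\setminus h)+3\varepsilon_{j-1}.$$
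On $\mathcal E$, two applications of (5) yield $\mathrm{FP}(h)\le4\,\mathrm{FN}(h)+8\varepsilon_{j-1}$. Hence
$$\mathrm{FP}(h)+\mathrm{FN}(h)\le13\,(\varepsilon_{j-1}+\varepsilon_{j^*-1}).\tag{8}$$
This also holds in epoch 1, since $\varepsilon_0=1$.

*Summation.* Charge one mistake for every candidate. All other instances of a batch are independent of the deployed rule, so their expected mistakes are controlled by (8). By Lemma 3 and (7), the expected number of mistakes is at most a constant times
$$\sum_{j=1}^J(J-j+1)\Big(\frac Q{\varepsilon_j}+n\varepsilon_{j-1}\,\frac{\Lambda^2+Q/n}{\varepsilon_j}\Big)+N\varepsilon_J
=O\Big(n\Lambda^2J^2+\frac Q{\varepsilon_J}+N\varepsilon_J\Big).$$
The choice of $J$ gives $Q/\varepsilon_J\le2\sqrt{NQ}$ and $N\varepsilon_J\le n+\sqrt{NQ}$, which proves the bound. The learner makes at most one oracle call per candidate, one per round, and one per epoch. ∎

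**Proof of Theorem 4, part (ii).** We may assume $n\Lambda^2+Q\le N$, since otherwise the trivial bound suffices. Let $J\ge1$ be the least integer with $\varepsilon_J\le\sqrt{(n\Lambda^2+Q)/N}$, and write $\varepsilon=\varepsilon_J$. Again (4) holds, and oracle calls are counted as in part (i).

By Lemma 3, the epochs contain $O((n\Lambda^2+Q)/\varepsilon)$ instances in total. Charge a mistake for each. All menus are valid, so (7) holds without the indicator. The later rules contain $P_J$ and are chosen before their batches. They therefore incur at most $2N\varepsilon$ expected false negatives.

It remains to bound their false positives. That consistency alone controls false positives is shown in the analysis of PBERM in [ESB]. We include a short proof for our schedule.

Condition on the history at the end of epoch $J$. Let $g_1,\dots,g_u$ be the rules of the successive periods, completing the last period virtually. Each period contains $M'$ instances, where
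$$4C_0Q/\varepsilon\le M'\le n+4C_0Q/\varepsilon,\qquad uM'\le N+M' .$$
Put $D_s=g_s\setminus\bigcup_{i<s}g_i$, and let $D_{u+1}$ be the rest of the instance space.

Draw independent variables $K_s\sim\mathrm{Poisson}(M'/2)$. Let $\Pi_s$ consist of the first $K_s$ instances of period $s$, padded with unseen independent draws if $K_s>M'$. Let $\Pi_{u+1}$ be one more independent sample of this kind. Define the multiset $\Pi=\bigcup_{s\le u+1}(\Pi_s\cap D_s)$.

Each $D_s$ is determined before $\Pi_s$ is drawn, and the sets $D_s$ partition the space. Successive conditioning gives, for every $f\ge0$,
$$\mathbb E\exp\Big(-\sum_{z\in\Pi}f(z)+\frac{M'}2\int(1-e^{-f})\,d\mu\Big)=1 .$$
So $\Pi$ is a Poisson process of intensity $M'\mu/2$. Given its size, it is an i.i.d. sample from $\mu$. Since $M'\ge4C_0\ln N$, with probability $1-O(1/N)$ all $K_s\le M'$, the size of $\Pi$ is at least $M'/4$, and its empirical distribution $\hat\mu$ satisfies (5).

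On this event, the labels of the points of $\Pi$ in $D_1\cup\dots\cup D_{s-1}$ are known before period $s$. Consistency then gives $\hat\mu(g_s\setminus h^*)\le\hat\mu(D_s)$. By (5),
$$\sum_{s=1}^u\mathrm{FP}(g_s)\le2+u\varepsilon .$$
Thus the expected number of false positives is $O(M'+N\varepsilon)$. Altogether, the expected number of mistakes is
$$O\Big(\frac{n\Lambda^2+Q}{\varepsilon}+N\varepsilon\Big)=O\big(n\sqrt T\,\Lambda+\sqrt{NQ}\big).\qquad∎$$

## B BACKGROUND TECHNICAL LEMMAS

The first lemma is a weak form of the NP-hardness of approximating minimum monotone satisfying assignment within a factor $2^{(\log\ell)^{1-o(1)}}$.

**Lemma 4 (Dinur and Safra, 2004; see also Alekhnovich et al., 2001).** *There are an integer $\nu\ge1$ and a polynomial-time map from 3CNF formulas $\varphi$ of length $\ell$ to pairs $(\Phi,k)$, where $\Phi$ is a monotone formula over $[\ell^\nu]$ with at most $\ell^\nu$ leaves and $1\le k\le\ell^\nu$, with the following properties for large $\ell$. If $\varphi$ is satisfiable, some set of size at most $k$ satisfies $\Phi$. Otherwise, no set of size at most $k\ln^3\ell$ does.*

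**Lemma 5 (Zuckerman, 2007).** *For every $\zeta\in(0,1/2)$, it is NP-hard to distinguish $d$-vertex graphs with an independent set of size at least $d^{1-\zeta}$ from those whose independent sets all have size at most $d^\zeta$.*

**Lemma 6 (Li et al., 2001).** *There is a universal constant $C$ with the following property. Let $\mathcal A$ be a family of sets of VC dimension at most $d$, and let $\varepsilon,\delta\in(0,1]$. Let $\hat\mu$ be the empirical distribution of at least $C(d\ln(e/\varepsilon)+\ln(1/\delta))/\varepsilon$ independent draws from $\mu$. With probability at least $1-\delta$, every $D\in\mathcal A$ satisfies*
$$|\mu(D)-\hat\mu(D)|\le\tfrac13\big(\mu(D)+\hat\mu(D)+\varepsilon\big).$$
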